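# On a universal constraint for compactly epi-Lipschitzian sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solution set of a Lipschitzian constraint $g(x)\in A$, with $A\subset\mathbb R^k$ closed, is known to be compactly epi-Lipschitzian wherever the usual qualification condition holds. We prove the converse and show that a single set $A$ is enough. There are an integer $m$ and a closed set $\mathcal A\subset\mathbb R^m$ such that a closed subset $C$ of any infinite-dimensional Banach space is compactly epi-Lipschitzian at $\bar x\in C$ if and only if $C=g^{-1}(\mathcal A)$ for a Lipschitzian mapping $g$ which is qualified at $\bar x$ in the sense of the approximate subdifferential. The mapping $g$ can be taken to be a fixed function of six linear functionals and of the distance to $C$ in an equivalent norm. Convex constraint sets do not suffice.

## 1. Introduction

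A closed subset $C$ of a Banach space $X$ is *compactly epi-Lipschitzian* (CEL) at $\bar x\in C$ if there are $\gamma>0$, a neighbourhood $V$ of $\bar x$ and a compact set $H\subset X$ with
$$C\cap V+t\gamma B_X\subset C-tH\qquad\text{for all }t\in\,]0,\gamma].$$
The notion is due to Borwein and Strojwas [3]. It covers Rockafellar's epi-Lipschitzian sets [14] and all closed sets in finite dimension. It is a standard hypothesis under which the finite-dimensional calculus of normal cones remains valid in Banach spaces.

Epi-Lipschitzian sets have an exact description by constraints. Near a boundary point they are the sets $\{f\le0\}$ with $f$ Lipschitzian and $0$ outside its Clarke subdifferential. The existence of such an $f$ was proved by Cornet and Czarnecki [4] in $\mathbb R^n$, by Czarnecki and Gudovich [7] in Banach spaces, and by Czarnecki and Thibault [8] in normed spaces.

For CEL sets, Jourani [12] proved one direction: a constraint system with CEL data which is qualified in the sense of Ioffe's approximate subdifferential has a CEL solution set. He asked whether every CEL set has a nondegenerate inequality representation, and whether CEL sets can be recognized from their distance functions. He also observed that the signed distance does not serve this purpose.

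The results closest to a converse appear to be the following. Ioffe [11] characterized CEL sets by a compactness property of their normals. Borwein, Lucet and Mordukhovich [2] showed that a closed *convex* set is CEL exactly when it has nonempty interior in a closed affine subspace of finite codimension. Such a set is given by one inequality and as many linear equations as its codimension. To our knowledge, no description by constraints has been published for general CEL sets. The later paper [13], for instance, recalls both directions for epi-Lipschitzian sets and only the sufficient condition for CEL sets.

This leads to two questions.

*Is every CEL set the inverse image of a finite-dimensional set under a qualified Lipschitzian mapping?*

*If so, how large must the dimension be, and how many different sets are needed?*

We show that the first answer is positive. Moreover, one closed set $\mathcal A$ in one space $\mathbb R^m$ serves for all CEL sets in all infinite-dimensional Banach spaces (Theorem 4.1). The constraint is imposed on $x$ itself, with no additional variables. It describes $C$ on the whole space and is qualified at the prescribed point $\bar x$. Thus the sufficient condition of [12] is also necessary, already for finite-dimensional constraint values. Finite qualified systems of Lipschitzian equalities and inequalities in $x$ do not give all CEL sets (Proposition 4.1).

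Section 2 fixes the notation and Section 3 gives a metric form of the CEL property. The main results are in Section 4, and $\mathcal A$ is constructed in Section 5.

## 2. Approximate subdifferentials and preliminaries

All Banach spaces are real. For a function $f$ on $X$ and a set $S$, let $f_S$ equal $f$ on $S$ and $+\infty$ elsewhere. The Dini subdifferential $\partial^-f(x)$ consists of the $x^*\in X^*$ such that
$$\langle x^*,v\rangle\le\liminf_{t\downarrow0,\ v'\to v}t^{-1}\big(f(x+tv')-f(x)\big)\qquad\text{for all }v\in X.$$
If $f$ is Lipschitzian near $\bar x$, its approximate subdifferential [9,10] is
$$\partial_af(\bar x)=\bigcap_L\ \limsup_{x\to\bar x}\partial^-f_{x+L}(x).$$
Here $L$ runs over the finite-dimensional subspaces of $X$, and the upper limit consists of weak-star limits of nets. We shall use the upper semicontinuity, the sum rule and the chain rule for $\partial_a$, as recalled in [12, Section 2].

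For a closed set $A\subset\mathbb R^k$ and $p\in A$, let $N(A,p)$ be the limiting normal cone, that is, the set of limits of Fréchet normals at points of $A$ tending to $p$. It equals $\mathbb R_+\partial_ad(\cdot,A)(p)$; see [9,15].

**Definition 2.1.** Let $A\subset\mathbb R^k$ be closed, and let $g:X\to\mathbb R^k$ be Lipschitzian near $\bar x\in g^{-1}(A)$. The constraint $g(x)\in A$ is *qualified at $\bar x$* if
$$\big[\,y^*\in N(A,g(\bar x))\ \text{ and }\ 0\in\partial_a(y^*\circ g)(\bar x)\,\big]\ \Longrightarrow\ y^*=0.$$

Locally Lipschitzian mappings into $\mathbb R^k$ are strongly compactly Lipschitzian, and closed subsets of $\mathbb R^k$ are CEL. So the next statement is a special case of [12, Theorems 2.3 and 4.1].

**Theorem 2.1.** *If the constraint $g(x)\in A$ is qualified at $\bar x$, then $g^{-1}(A)$ is CEL at $\bar x$. Moreover, for some $a>0$, one has $d(x,g^{-1}(A))\le a\,d(g(x),A)$ for all $x$ near $\bar x$.*

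Qualification will be checked by the following test.

**Lemma 2.1.** *Let $f$ be Lipschitzian near $\bar x$, let $L$ be a finite-dimensional subspace, and let $c>0$. Suppose that every $x$ near $\bar x$ is the limit of points $x_n\in(x+L)\setminus\{x\}$ with $f(x_n)\le f(x)-c\|x_n-x\|$. Then $0\notin\partial_af(\bar x)$.*

**Proof.** Let $v\in L$ be a cluster point of $(x_n-x)/\|x_n-x\|$. Every $x^*\in\partial^-f_{x+L}(x)$ satisfies $\langle x^*,v\rangle\le-c$, so $\|x^*|_L\|\ge c$. Since $L$ is finite-dimensional, this bound passes to weak-star limits. □

## 3. A characterization of CEL sets by nearest points

The following result is a primal counterpart of Ioffe's characterization [11], and the underlying idea is his. We give a direct proof.

**Theorem 3.1.** *Let $C\subset X$ be closed and $\bar x\in C$. The following are equivalent:*

*(i) $C$ is CEL at $\bar x$.*

*(ii) There are a finite-dimensional subspace $L$ and an equivalent norm on $X$ for which every $x$ near $\bar x$ has a nearest point in $C$ lying in $x+L$.*

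**Proof.** (ii) ⇒ (i). There is $K$ such that every $x$ near $\bar x$ can be moved into $C$ by a vector of $L$ of norm at most $Kd(x,C)$. So a closed ball of $L$ can be taken for $H$.

(i) ⇒ (ii). Choose $h_1,\dots,h_n$ with $H\subset\{h_1,\dots,h_n\}+(\gamma/4)B_X$. Let $L$ be their span and put $K_0=2\max_i\|h_i\|/\gamma$.

Let $x'\notin C$ be close to $\bar x$, and put $t=2d(x',C)/\gamma$. Then $x'\in C\cap V+t\gamma B_X$, so $x'+th\in C$ for some $h\in H$. Hence one of the vectors $v'=th_i$ satisfies
$$d(x'+v',C)\le\tfrac12d(x',C),\qquad\|v'\|\le K_0\,d(x',C).\tag{1}$$

Put $K=2K_0+1$ and $|||x|||=\inf_{v\in L}\{K\|x+v\|+\|v\|\}$. This is an equivalent norm, and the corresponding distance to $C$ is
$$\delta(x)=\min_{v\in L}\{Kd(x+v,C)+\|v\|\}.$$
A minimizer $v$ has $\|v\|\le Kd(x,C)$, so $x'=x+v$ is close to $\bar x$ when $x$ is. If $x'\notin C$, then by (1) the vector $v+v'$ gives a smaller value. Thus $x+v\in C$ and $\delta(x)=\|v\|\ge|||v|||$. □

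## 4. Main results

**Theorem 4.1.** *There are an integer $m$, a closed set $\mathcal A\subset\mathbb R^m$ and a Lipschitzian mapping $G:\mathbb R^6\times\mathbb R_+\to\mathbb R^m$ with the following property. For every infinite-dimensional Banach space $X$, every closed set $C\subset X$ and every $\bar x\in C$, the following are equivalent:*

*(i) $C$ is CEL at $\bar x$.*

*(ii) Near $\bar x$, $C$ is the solution set of a constraint $g(x)\in A$ which is qualified at $\bar x$, where $A$ is closed in some $\mathbb R^k$ and $g$ is Lipschitzian near $\bar x$.*

*(iii) There is a Lipschitzian mapping $g:X\to\mathbb R^m$ such that $C=g^{-1}(\mathcal A)$ and the constraint $g(x)\in\mathcal A$ is qualified at $\bar x$.*

*In (iii) one can take*
$$g(x)=G(\Lambda x,\delta(x)),\tag{2}$$
*where $\Lambda:X\to\mathbb R^6$ is linear and continuous and $\delta$ is the distance to $C$ in an equivalent norm.*

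Formula (2) shows the difficulty. Outside $C$, the distance can be decreased by moving towards a nearest point. In general it cannot be increased, since the complement of $C$ may consist of arbitrarily thin gaps. The qualification must therefore come from moves that do not increase the last variable of $G$. For a Lipschitzian function $h$ on $\mathbb R^6\times\mathbb R_+$, we accordingly define the one-sided slope
$$\operatorname{sl}h(u,s)=\limsup_{\substack{(u',s')\to(u,s)\\0\le s'\le s}}\frac{h(u,s)-h(u',s')}{|u'-u|+|s'-s|}.$$
From now on $|\cdot|$ is the $\ell^1$-norm and $|\cdot|_\infty$ is its dual norm.

**Theorem 4.2.** *There are an integer $m$, a closed set $\mathcal A\subset\mathbb R^m$, a Lipschitzian mapping $G:\mathbb R^6\times\mathbb R_+\to\mathbb R^m$ and $c>0$ such that*

*(a) $G(u,s)\in\mathcal A$ if and only if $s=0$;*

*(b) $\operatorname{sl}(y^*\circ G)(u,s)\ge c|y^*|_\infty$ for all $(u,s)\in\mathbb R^6\times\mathbb R_+$, all $p\in\mathcal A$ and all $y^*\in N(\mathcal A,p)$.*

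This is proved in Section 5. Note that in (b) the points $p$ and $G(u,s)$ are unrelated.

**Proof of Theorem 4.1.** Take $m,\mathcal A,G,c$ from Theorem 4.2. The implication (iii) ⇒ (ii) is trivial, and (ii) ⇒ (i) follows from Theorem 2.1.

Assume (i), and take $L$ and the norm $|||\cdot|||$ from Theorem 3.1. As $X$ is infinite-dimensional, there is a continuous linear surjection $\Lambda:X\to\mathbb R^6$ vanishing on $L$. Let $\Lambda^\dagger$ be a linear right inverse. Multiplying the norm by a small constant does not change nearest points, so we may assume that
$$|||\Lambda^\dagger u|||\le\frac{c}{4\operatorname{Lip}G}\,|u|\qquad\text{for all }u\in\mathbb R^6.$$
Define $g$ by (2). Then $g$ is Lipschitzian, and $g^{-1}(\mathcal A)=C$ by (a).

Let $y^*\in N(\mathcal A,g(\bar x))$ with $|y^*|_\infty=1$. Let $x$ be near $\bar x$, let $x+v$ with $v\in L$ be a nearest point of $C$, and put $(u,s)=(\Lambda x,\delta(x))$. By (b) there are $(u_n,s_n)\to(u,s)$ with $0\le s_n\le s$ and
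$$y^*\circ G(u_n,s_n)\le y^*\circ G(u,s)-\tfrac c2\Delta_n,\qquad\Delta_n=|u_n-u|+s-s_n>0.$$
Put
$$x_n=x+\Lambda^\dagger(u_n-u)+(1-s_n/s)v,$$
omitting the last term if $s=0$. Then $\Lambda x_n=u_n$. Since $\delta(x+\tau v)=(1-\tau)s$ for $\tau\in[0,1]$, we also have $|\delta(x_n)-s_n|\le c\Delta_n/(4\operatorname{Lip}G)$. Consequently
$$y^*\circ g(x_n)\le y^*\circ g(x)-\tfrac c4\Delta_n.$$
The vectors $x_n-x$ lie in the finite-dimensional space $L+\Lambda^\dagger(\mathbb R^6)$, and $\|x_n-x\|$ is at most a fixed multiple of $\Delta_n$. Lemma 2.1 gives $0\notin\partial_a(y^*\circ g)(\bar x)$. □

**Corollary 4.1.** *Assertions (i) and (ii) of Theorem 4.1 are equivalent in every Banach space.*

**Proof.** In finite dimension both always hold: take $A=C$ and the identity for $g$. □

Theorem 4.1 applies to the solution sets of the qualified systems in [12, Theorem 4.1], whose constraint values may be infinite-dimensional. It also applies to the qualified intersections of CEL sets in [12, Theorem 4.2]. When $X$ is infinite-dimensional, each of these systems can therefore be replaced by a single constraint $g(x)\in\mathcal A$, qualified at the same point.

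Next we show that nonconvex constraint sets are needed, even if they are allowed to depend on $C$.

**Proposition 4.1.** *Let $x^*\in X^*\setminus\{0\}$ and $C=\{x:\langle x^*,x\rangle\in\{0,\frac12,\frac14,\frac18,\dots\}\}$. Then $C$ is CEL at $0$, but it has no representation at $0$ as in Theorem 4.1(ii) with $A$ convex.*

**Proof.** Choose $v$ with $\langle x^*,v\rangle=1$. The set $C$ is CEL, with a segment of $\mathbb Rv$ for $H$. Suppose that it has a qualified representation with $A$ convex.

Assume first that $A$ has an interior point. Write $A=\{\mu\le0\}$, with $\mu$ finite, convex and somewhere negative. As $C$ has empty interior, $\mu\circ g\ge0$ near $0$, with equality at $0$. The chain rule gives $y^*\in\partial\mu(g(0))$ with $0\in\partial_a(y^*\circ g)(0)$. This $y^*$ is a nonzero normal to $A$, a contradiction.

Otherwise some $y^*\ne0$ is constant on $A$, so that $\pm y^*\in N(A,g(0))$. The function $f=y^*\circ(g-g(0))$ vanishes on $C$ near $0$. Fix a small closed ball $V$ centred at $0$ and put
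$$\Sigma_n=\{x\in V:2^{-n}\le\langle x^*,x\rangle\le2^{1-n}\},\qquad x_n=3\cdot2^{-n-1}v.$$
Then $\sup_{\Sigma_n}|f|=O(2^{-n})$. After changing the sign of $y^*$ if necessary, $f(x_n)\le0$ along a subsequence. Ekeland's principle gives $u_n$ which minimizes $f+\|\cdot-u_n\|/n$ on $\Sigma_n$ and satisfies $f(u_n)+\|u_n-x_n\|/n\le f(x_n)$.

It follows that $u_n\to0$, and that either $u_n=x_n$ or $f(u_n)<0$. So $u_n$ is interior to $\Sigma_n$ for large $n$. The sum rule and upper semicontinuity give $0\in\partial_af(0)$, again a contradiction. □

**Remark 1.** In general $g$ cannot be Gâteaux differentiable at $\bar x$. Let $C$ be a closed convex pointed cone with nonempty interior in an infinite-dimensional space, and let $\bar x=0$. If $g'(0)$ existed, the estimate in Theorem 2.1 would force $C$ to contain the nonzero subspace $\ker g'(0)$.

**Remark 2.** Infinite dimension was used only to find $\Lambda$. The same proof shows that, for every $n$ and every nonempty closed $S\subset\mathbb R^n$, the constraint $G(u,d(x,S))\in\mathcal A$ describes $S\times\mathbb R^6$ and is qualified at each of its points. We make no claim of universality for $S$ itself. The integer $m$ produced below is very large, and we do not know its least possible value.

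## 5. Proof of Theorem 4.2

Write $u=(y,t)$ with $y=(y^0,y^1)\in\mathbb R^2\times\mathbb R^2$ and $t\in\mathbb R^2$, and put $q=(y,s)$. For $n\in\mathbb Z$, the symbol $y^n$ means $y^0$ or $y^1$ according to the parity of $n$. For $Y\in\mathbb R^2$ put $e(Y)=Y_1/2$; we also write $e$ for the vector $(1/2,0)$. The letter $\sigma$ denotes a sign.

The mapping $G$ will consist of $q$ and finitely many functions $z_i$. Each $z_i$ is constant on certain open sets, called plateaus, and these together cover $\{s>0\}$. Each normal to $\mathcal A$ will be dominated by one coordinate $z_j$, which provides the descent away from its own plateaus. On those plateaus the descent comes from comparing the gradients of two explicit functions, in the manner of the theory of viscosity solutions [5].

We begin with a technical lemma. Its use of oscillations at all scales is in the spirit of Csörnyei's construction [6].

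**Lemma 5.1.** *There are $k\ge1$ and a $k$-Lipschitzian function $Z:\mathbb R_+\times\mathbb R^2\to\mathbb R$ with $|Z(\rho,t)|\le\rho$ and the following property. For all $(\rho,t)$ and all $\zeta\in[-\rho,\rho]$, there is $t'$ with $Z(\rho,t')=\zeta$ and $|t'-t|\le k|\zeta-Z(\rho,t)|$.*

**Proof.** Let $\Psi(v)=v|v|_\infty/|v|_2$, with $\Psi(0)=0$, be the radial bi-Lipschitz mapping of $[-1,1]^2$ onto the Euclidean disc. For $\alpha\in[0,1]$, let $O_\alpha$ be the rotation through $-\alpha\pi/2$, and let $o_\alpha$ be the first coordinate of $\Psi^{-1}O_\alpha\Psi$. Then $o_0(v)=v_1$ and $o_1(v)=v_2$.

Put $\zeta_0(\tau)=d(\tau,4\mathbb Z)-1$ and $Z(0,t)=0$. For $\rho=(1+\alpha)2^n$ with $n\in\mathbb Z$ and $\alpha\in[0,1]$, put
$$Z(\rho,t)=\rho\,o_\alpha\big(\zeta_0(2^{-n}t_n),\,\zeta_0(2^{-n-1}t_{n+1})\big),$$
the indices of $t$ being read modulo 2. The formulas agree when $\rho$ is a power of 2. By scaling, they are Lipschitzian uniformly in $n$.

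The mappings $\Psi^{-1}O_\alpha\Psi$ are uniformly bi-Lipschitz bijections of the square. So $o_\alpha$ can be given the value $\zeta/\rho$ by moving its argument by $O(|\zeta-Z(\rho,t)|/\rho)$. Since $\zeta_0$ runs over $[-1,1]$ with slopes $\pm1$, this move is realized by a change of $t$ at most $2\rho$ times as large. □

**The constants.** We fix the following, in this order.

- $\varepsilon=10^{-4}k^{-3}$, and an even integer $\lambda>\max\{10^7,7/\varepsilon\}$.
- $b=20\lambda$, $\ B=48b$, $\ M=200B$, $\ N=100M$.
- A smooth function $\psi\ge1$ on $\mathbb R^2$, equal to $1$ for $|Y|\le1$ and to $\lambda$ for $|Y|\ge2$.
- A smooth function $\chi$ on $\mathbb R$ with $\chi'>0$, $\chi(0)=2$, $\chi(1/2)=3$ and $\chi(1)=\lambda^2$.
- $\gamma\in\,]0,1[$ with $\gamma\lambda^2\sup|\nabla\psi|_\infty\le\varepsilon/8$, and $\eta=\gamma\lambda^{-2}$.
- An even integer $r\ge4$ with $\omega:=50b\lambda^{-r}<\eta/4$.
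- $K=10^5M\lambda^{r+2}$, and an even integer $J$ with $\lambda^J\eta/K>\lambda^2$.

**Cells and types.** The *coordinates of $q$ at level $n\in\mathbb Z$* are $(Y,S)=(\lambda^ny^n,\lambda^ns)$. Passing from a function $f(Y,S)$ to the function $\lambda^{-n}f(Y,S)$ of $q$ does not change gradients.

A *cell* is a pair $\kappa=(n,a)$, with level $n\in\mathbb Z$ and centre $a\in\mathbb Z^2+(\frac12,\frac12)$. Put $e_\kappa=\lambda^{-n}e(a)$. Using coordinates at level $n$ and writing $\rho=|Y-a|$, define
$$U_\kappa=\{q:\rho<2,\ \tfrac1{4\lambda}<S<1\},\qquad P_\kappa=\{q:\rho<BS-1,\ 5\rho<b(200-S)\}.$$
We call $P_\kappa$ the *plateau* of $\kappa$. It contains $\overline U_\kappa$, and on it $1/B<S<200$ and $\rho<40b$. Every point of $\mathbb R^2$ is within distance 1 of a centre, so the sets $U_\kappa$ form a locally finite open cover of $\{s>0\}$.

Let $\Pi$ be the finite set of classes of centres modulo $N\lambda^{r+2}\mathbb Z^2$, and let $\pi(\kappa)\in\Pi$ be the class of the centre of $\kappa$. For $l\in\{r,r+2\}$, say that $(n,a)$ *follows* $(n-l,a_0)$ *with step $l$* if $|a-\lambda^la_0|<2$. The points $\lambda^ra_0$ lie in $\lambda^r(\mathbb Z^2+(\frac12,\frac12))$ and the points $\lambda^{r+2}a_0$ lie in $\lambda^r\mathbb Z^2$. Hence a cell follows at most one cell.

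We give each cell a label $\ell(\kappa)\in\Pi$ so that
$$\ell(\kappa)=\begin{cases}\pi(\kappa_0)&\text{if }\kappa\text{ follows }\kappa_0\text{ with step }r,\\ \ell(\kappa_0)&\text{if }\kappa\text{ follows }\kappa_0\text{ with step }r+2.\end{cases}\tag{3}$$
To do so, go back from $\kappa$ along steps $r+2$ as long as possible. If this stops at a cell which follows some $\kappa_0$ with step $r$, take $\pi(\kappa_0)$. In all other cases take one fixed element of $\Pi$.

The *type* of $\kappa=(n,a)$ is $(n\bmod J,\pi(\kappa),\ell(\kappa))$. It belongs to the finite set $I=(\mathbb Z/J\mathbb Z)\times\Pi\times\Pi$. For $i\in I$, we write $y^i$ for $y^n$, where $n$ is any level in the first component of $i$. This makes sense because $J$ is even. We take $m=5+\operatorname{card}I$.

**The mapping $G$.** Put $\hat S=\max\{S,\lambda^{-3}\}$ and
$$T(\rho,S)=\max\big\{0,\ 5\rho+b(\hat S-200),\ \min\{3\rho,\ \rho+1-B\hat S\}\big\}.$$
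Consider the disjoint intervals
$$W_1=\lambda^{-r}[10^{-4},10^{-3}],\qquad W_2=\lambda^{-2}W_1,\qquad W_3=[\eta/K,2\eta/K].$$
They lie below $\lambda^{-3}$ and are listed in decreasing order. Define continuous functions $h_1,h_2$ as follows.

- $h_1$ equals $0$ below $W_3$, $\eta$ between $W_3$ and $W_1$, and $2M$ above $W_1$. It is affine on $W_3$ and on $W_1$.
- $h_2$ equals $0$ below $W_2$ and $2M$ above $W_2$. It is affine on $W_2$.

Both are $K$-Lipschitzian.

Fix a type $i=(\bar n,\pi_i,\ell_i)$ and a level $n\in\bar n$. Among the centres of the cells of level $n$ and class $\pi_i$, let $\mathcal C$ consist of those with label $\ell_i$, and let $D$ consist of the others. Set
$$E(Y,S)=\min\Big\{B(200-\hat S)_+,\ \max\big\{h_1(S),\ h_2(S)-\tfrac1{12}d(Y,D)\big\}\Big\},$$
$$f^\sigma_{i,n}(Y,S)=\min\Big\{E(Y,S),\ \inf_{a\in\mathcal C}\big[T(|Y-a|,S)-\sigma e(Y-a)\big]\Big\}.$$
Infima over empty sets, and distances to them, are $+\infty$. We call the expression in square brackets the *tent at $a$*.

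We have $0\le E\le\min\{M,KS\}$, while the tent at $a$ exceeds $M$ when $|Y-a|\ge M$. Distinct points of $\mathcal C$ are at least $N$ apart. So near any point at most one centre contributes, and it is the same for both signs.

If $S\ge200$ or $S\le\eta/K$, then $E=0$ and $T(\rho,S)\ge\rho$, so $f^\sigma_{i,n}=0$. Define
$$F_i^\sigma(q)=\sigma e(y^i)+\sum_{n\in\bar n}\lambda^{-n}f^\sigma_{i,n}(\lambda^ny^i,\lambda^ns).\tag{4}$$
By the choice of $J$, if $\eta/K\le\lambda^ns\le\lambda^2$, then all terms of the sum other than the $n$th vanish. The function $F_i^\sigma$ is locally piecewise affine on $\{s>0\}$.

**Lemma 5.2.** *(a) $F_i^\sigma$ is $5$-Lipschitzian in $y$ and $K$-Lipschitzian in $s$. Moreover, $F_i^++F_i^-\ge0$ and $F_i^\sigma\le\sigma e(y^i)+Ks$.*

*(b) $F_i^\sigma=\sigma e_\kappa$ on the plateau of any cell $\kappa$ of type $i$.*

*(c) If $s>0$ and $q$ lies in no plateau of type $i$, then $F_i^\sigma$ has directional derivative at least $1/12$ at $q$ in some unit direction of the variable $y$.*

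**Proof.** (a) Only $f^+_{i,n}+f^-_{i,n}\ge0$ needs proof. This is clear if both values are given by $E$, or both by the tent. In the mixed case it suffices to show that $E+T\ge\rho/2$. For $S\ge\lambda^{-3}$ we have $E=B(200-S)_+$, so $E+T\ge5\rho$. For $S\le\lambda^{-3}$ we have $T\ge\rho$.

(b) On $P_\kappa$ we have $T=0$, so $F_i^\sigma\le\sigma e_\kappa$ for both signs. Now use (a).

(c) Take the direction $(\sigma/3,\pm2/3)$ in $y^i$. Along it, $\sigma e+E$ increases at rate at least $1/6-1/12$. If a tent at $a$ is active, give the second component the sign of $Y_2-a_2$, either sign if this number is zero. Then $\rho$ increases at rate at least $1/3$. Off the plateau, the right derivative of $T$ in $\rho$ is at least 1. □

We now define
$$z_i(q,t)=\tfrac12\big(F_i^+-F_i^-\big)(q)+Z\Big(\tfrac12\big(F_i^++F_i^-\big)(q),\,t\Big),\qquad G(y,t,s)=\big(q,(z_i(q,t))_{i\in I}\big).$$
The mapping $G$ is Lipschitzian, and $z_i$ is $10k$-Lipschitzian in $(y,t)$. We have $\sigma z_i\le F_i^\sigma$ everywhere, $z_i=e_\kappa$ on the plateau of each cell $\kappa$ of type $i$, and $z_i=e(y^i)$ when $s=0$. Lemma 5.1 provides two kinds of moves.

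**(M1)** If $\sigma z_i(q,t)<F_i^\sigma(q)$, then $\sigma z_i$ can be increased at rate at least $1/k$ by arbitrarily small changes of $t$ alone.

**(M2)** If $\sigma z_i(q,t)=F_i^\sigma(q)$, then for each $\tilde q=(\tilde y,\tilde s)$ there is $\tilde t$ with $\sigma z_i(\tilde q,\tilde t)=F_i^\sigma(\tilde q)$ and
$$|\tilde t-t|\le2k^2\big(5|\tilde y-y|+K|\tilde s-s|\big).$$

**The set $\mathcal A$.** Put $\tau(S)=\max\{-1,\min\{2,bS-2\}\}$ and
$$R(\rho,S)=\gamma+2K(S-1)_++\max\big\{0,\ 6\rho+B(S-2),\ \min\{4\rho,\ 2(\rho-\tau(S))\}\big\}.$$
Since $\tau(S)\le B\hat S-1$ and $B(S-2)\ge b(\hat S-200)$, we have $R\ge T$. For $s>0$ define
$$Q_i^\sigma(q)=\min\Big\{\sigma e(y^i)+Ks,\ \inf_{(n,a)\text{ of type }i}\lambda^{-n}\big[\sigma e(a)+R(|\lambda^ny^i-a|,\lambda^ns)\big]\Big\}.$$

If the term of a cell $(n,a)$ does not exceed $\sigma e(y^i)+Ks$, then $R(\rho,S)-\rho/2\le KS$ at level $n$. This implies
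$$\gamma/K\le S\le2.\tag{5}$$
Indeed, $R\ge6\rho+2K(S-1)$ for $S>2$, and $R\ge\gamma+2\rho$ for $S\le1/b$. It also implies that $\rho$ is bounded. So $Q_i^\sigma$ is locally a minimum of finitely many terms. By (5), the inequality $R\ge T$ and Lemma 5.2(a),
$$F_i^\sigma\le Q_i^\sigma.\tag{6}$$

Write the points of $\mathbb R^m$ as $p=(q,w)$ with $w=(w_i)_{i\in I}$. For $s>0$ and a cell $\kappa=(n,a)$ of type $j$, put
$$v(p)=\max\Big\{0,\ \max_{i,\sigma}\big(\sigma w_i-Q_i^\sigma(q)\big)\Big\},\qquad\varphi_\kappa(q)=\lambda^{-n}\gamma\,\psi(\lambda^ny^n-a)\,\chi(\lambda^ns),$$
$$\Phi_\kappa(p)=\varphi_\kappa(q)-|w_j-e_\kappa|-\varepsilon v(p).$$
There is $\theta_0>0$, independent of $\kappa$, such that on $U_\kappa$
$$|\nabla_y\varphi_\kappa|_\infty\le\varepsilon/8,\qquad\partial_s\varphi_\kappa\ge\varepsilon\theta_0.\tag{7}$$
Finally, let
$$\Omega=\{p:\ s>0,\text{ and }\Phi_\kappa(p)>0\text{ whenever }q\in U_\kappa\},\qquad\mathcal A=\mathbb R^m\setminus\Omega.$$

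**Lemma 5.3.** *The set $\mathcal A$ is closed and satisfies Theorem 4.2(a). If $y^*$ is a nonzero Fréchet normal to $\mathcal A$, then, after multiplying $y^*$ by a positive number,*
$$y^*\circ G=-\sigma_0z_j+\langle\nabla\varphi_\kappa(q'),q\rangle+\iota\varepsilon\big(-\sigma z_i+\langle\xi,q\rangle\big).\tag{8}$$
*Here $\sigma_0$ is a sign, $\iota\in\{0,1\}$, $\kappa$ is a cell of type $j$, and $q'\in U_\kappa$. When $\iota=1$, $\xi$ is a Fréchet subgradient of $Q_i^\sigma$ at $q'$. The normals scaled in this way form a bounded set.*

**Proof.** Let $\kappa=(n,a)$ have type $j$. We first show that every $q\in\partial U_\kappa$ lies in some $U_{\kappa'}$ with
$$\varphi_\kappa(q)>\lambda^{-n}\gamma+(2/\varepsilon)\varphi_{\kappa'}(q).\tag{9}$$
In each of the three cases below, choose the centre of $\kappa'$ so that its factor $\psi$ equals 1 at $q$. We measure the functions $\varphi$ in units of $\lambda^{-n}\gamma$.

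- If $S=1/(4\lambda)$, take $\kappa'$ of level $n+1$. Then $\varphi_\kappa\ge2$ and $\varphi_{\kappa'}\le3/\lambda$.
- If $S=1$, take level $n-1$. Then $\varphi_\kappa\ge\lambda^2$ and $\varphi_{\kappa'}\le3\lambda$.
- Otherwise $\rho=2$. Take level $n$. Then $\varphi_\kappa=\lambda\varphi_{\kappa'}$ and $\varphi_{\kappa'}\ge2$.

In all cases (9) follows from $\lambda>7/\varepsilon$.

On $\overline U_\kappa$ we have $R=\gamma$, and hence $|w_j-e_\kappa|\le\lambda^{-n}\gamma+v(p)$. If $p\in\Omega$ and $q\in\partial U_\kappa$, then $v(p)\le\varphi_{\kappa'}(q)/\varepsilon$, so (9) gives $\Phi_\kappa(p)>0$. By local finiteness $\Omega$ is open, and $\mathcal A$ is closed.

For $s>0$, (6) gives $v\circ G=0$, and $z_j=e_\kappa$ on $U_\kappa$. Hence $G(u,s)\in\Omega$. Clearly $G(u,0)\in\mathcal A$.

Nonzero Fréchet normals occur only at boundary points. Each $q$ with $s>0$ lies in some $U_\kappa$ with $\varphi_\kappa(q)\le6\lambda s$. Therefore $|w_i-e(y^i)|\le K_1s$ on $\Omega$, where $K_1=K+6\lambda/\varepsilon$. So, for any fixed $i$, the set $\mathcal A$ contains the two half-spaces $\{s\le0\}$ and $\{w_i-e(y^i)\ge K_1s\}$. A boundary point of $\mathcal A$ with $s=0$ lies on both bounding hyperplanes. These are not parallel, so such a point has no nonzero Fréchet normal.

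Let $p'=(q',w')$ be a boundary point with $s'>0$. Then $\Phi_\kappa(p')=0$ for some $\kappa$ with $q'\in U_\kappa$; let $j$ be its type. Choose $\sigma_0$ with $\sigma_0(w'_j-e_\kappa)=|w'_j-e_\kappa|$. Choose also a term attaining the maximum in $v(p')$, with $\iota=0$ if it is the term $0$, and $\iota=1$ otherwise. The set
$$\big\{(q,w):\ \varphi_\kappa(q)+\iota\varepsilon Q_i^\sigma(q)\le\sigma_0(w_j-e_\kappa)+\iota\varepsilon\sigma w_i\big\}$$
contains $p'$, with equality, and is contained in $\mathcal A$ near $p'$. So $y^*$ is a Fréchet normal to it.

The right-hand side of the inequality is a nonconstant affine function of $w$, even if $i=j$. After an affine change of $w$, the set is thus the product of a vector space and the epigraph of a locally Lipschitzian function. This gives (8). The gradients of the $\varphi_\kappa$ on $U_\kappa$ and the subgradients of the $Q_i^\sigma$ are uniformly bounded, which proves the last assertion. □

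The next two lemmas contain the comparison of gradients.

**Lemma 5.4.** *Let $(\alpha,\theta)$ be a Fréchet subgradient of $(Y,S)\mapsto R(|Y-a|,S)$ at a point with $S>0$, and put $\rho=|Y-a|$. Then $|\alpha|_\infty\le6$, and the following hold.*

*(a) If $|\alpha|_\infty\ge17/4$, then $\theta\ge b$.*

*(b) If $\theta<0$, then $1/b\le S\le4/b$, $\ |\alpha|_\infty\le9/4$ and $\theta\ge-b|\alpha|_\infty$.*

*(c) If $S<1/b$ and $\rho>0$, then $|\alpha|_\infty\ge2$. If in addition $\rho\le1$, then $|\alpha|_\infty\ge4$; if instead $\rho>25b$, then $|\alpha|_\infty=6$.*

**Proof.** Write $R=\min\{R_1,R_2\}$, where the inner minimum is replaced by $4\rho$ in $R_1$ and by $2(\rho-\tau(S))$ in $R_2$. The pair $(\alpha,\theta)$ is a subgradient of each active one. Up to adding a nonnegative number to $\theta$, it is therefore a convex combination of vectors
$$(0,0),\qquad(6\nu,B),\qquad\text{and}\qquad(4\nu,0)\ \text{ for }R_1\quad\text{or}\quad(2\nu,-2\tau')\ \text{ for }R_2.$$
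Here each $\nu$ is a subgradient of $|\cdot|$ at $Y-a$, and $0\le\tau'\le b$, with $\tau'=0$ unless $1/b\le S\le4/b$. In particular $|\alpha|_\infty\le6$. Let $\mu$ be the weight of the vectors $(6\nu,B)$.

(a) From $|\alpha|_\infty\le4+2\mu$ we get $\mu\ge1/8$. Hence $\theta\ge B/8-2b\ge b$.

(b) If $\theta<0$, then $R_1$ is not active and $1/b\le S\le4/b$. Since $R_1\le R_2$ at $\rho=0$, we have $\rho>0$. Let $\mu'$ be the weight of the vectors $(2\nu,-2\tau')$. Every $\nu$ satisfies $\langle\nu,Y-a\rangle=\rho$ and $|\nu|_\infty\le1$, so $|\alpha|_\infty=6\mu+2\mu'$. Now
$$0>\theta\ge B\mu-2b\mu'\ge-b|\alpha|_\infty.$$
This also gives $\mu<1/24$, so $|\alpha|_\infty\le2+4\mu<9/4$.

(c) For $S<1/b$ we have $R=\gamma+\max\{6\rho+B(S-2),\min\{4\rho,2\rho+2\}\}$. Moving $Y$ towards $a$ shows that $|\alpha|_\infty$ is at least the left derivative of this function in $\rho$. The three bounds follow. □

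**Lemma 5.5.** *Let $\lambda^{-3}<S\le200$ and $Y\in\mathbb R^2$. There is a compact convex set $\Gamma\subset\mathbb R^2\times\mathbb R$ such that the derivative of $\sigma e+f^\sigma_{i,n}$ at $(Y,S)$, in any direction $d=(\dot Y,\dot S)$ with $\dot S\le0$, is at least $\min_{\zeta\in\Gamma}\langle\zeta,d\rangle$. Moreover, every $(\tilde\alpha,\tilde\theta)\in\Gamma$ satisfies*
$$\tilde\theta\le b;\qquad\tilde\theta\le0\ \text{ if }|\tilde\alpha|_\infty\le9/2;\qquad\tilde\theta\le-b|\tilde\alpha|_\infty\ \text{ if }|\tilde\alpha|_\infty\le5/2.$$

**Proof.** In this range $\sigma e+E$ is affine, with gradient $(\sigma e,-B)$. If no tent is active, let $\Gamma$ consist of this vector.

If the tent at $a$ is active, keep only one active term of the maximum defining $T$. In that term, replace $\rho$ by a function $\langle\nu,\cdot-a\rangle$, with $\nu\in\{-1,1\}^2$, which equals $\rho$ at $Y$. This gives a minorant which is exact at $(Y,S)$. So we can take for $\Gamma$ the convex hull of $(\sigma e,-B)$ and one of the sets
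$$\{(0,0)\},\qquad\{(5\nu,b)\},\qquad\{(3\nu,0),(\nu,-B)\}.$$
For a point $(\tilde\alpha,\tilde\theta)$ of $\Gamma$, let $\mu$ be the total weight of the vectors with last coordinate $-B$.

In the first case, $|\tilde\alpha|_\infty=\mu/2$ and $\tilde\theta=-B\mu$.

In the second, $\tilde\theta\le b-B\mu$ and $|\tilde\alpha|_\infty\ge5-6\mu$. So $|\tilde\alpha|_\infty\le9/2$ implies $\mu\ge1/12$ and $\tilde\theta\le-3b$.

In the third, $\tilde\theta=-B\mu$ and $|\tilde\alpha|_\infty\ge3-4\mu$. So $|\tilde\alpha|_\infty\le5/2$ implies $\mu\ge1/8$ and $\tilde\theta\le-6b$. □

**Proof of Theorem 4.2.** Assertion (a) is part of Lemma 5.3. Since $G$ is Lipschitzian, the slope of $y^*\circ G$ at a given point is continuous in $y^*$. So it is enough to prove (b) for Fréchet normals. By Lemma 5.3, we need a positive lower bound for the slope of the functions $h$ in (8), uniform in $h$ and in the point $(q,t)$.

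*Step 1: points off the plateaus of type $j$.* The function $h+\sigma_0z_j$ is Lipschitzian in $(y,t)$ with constant $\varepsilon(10k+7)\le17k\varepsilon$. Suppose that $s=0$, or that $q$ lies in no plateau of type $j$. Then $\sigma_0z_j$ can be increased, with $s$ fixed, at rate at least
$$\frac1{12(1+10k^2)}\ge\frac1{132k^2}.$$
For $s=0$ this holds because $z_j=e(y^j)$. For $s>0$ it follows from (M1), or from (M2) and Lemma 5.2(c). As $17k\varepsilon<1/(264k^2)$, the slope of $h$ is at least $1/(264k^2)$.

*Step 2: reduction on a plateau.* From now on, let $q\in P_{\tilde\kappa}$, where $\tilde\kappa$ has the same type $j$ as $\kappa$. Then $z_j$ is constant near $(q,t)$.

If $\iota=0$, decrease $s$ and use (7). If $\iota=1$ and $\sigma z_i(q,t)<F_i^\sigma(q)$, use (M1).

It remains to treat the case $\iota=1$ and $\sigma z_i(q,t)=F_i^\sigma(q)$. Put
$$\bar\xi=\xi+\varepsilon^{-1}\nabla\varphi_\kappa(q'),\qquad c_0=\min\{1/8,\ \theta_0/(2b)\}.$$
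By (M2), it suffices to find a unit direction $d=(\dot y,\dot s)$ with $\dot s\le0$ and
$$(F_i^\sigma)'(q;d)-\langle\bar\xi,d\rangle\ge c_0.\tag{10}$$

Suppose that the term $\sigma e(y^i)+Ks$ of $Q_i^\sigma$ is active at $q'$. Then the last coordinate of $\xi$ is $K$, and $d=(0,-1)$ works by (7) and Lemma 5.2(a).

So assume that the term of a cell $\kappa_0=(n,a)$ of type $i$ is active at $q'$. Then $\xi=(\alpha,\theta)$ involves only the variables $(y^i,s)$, and Lemma 5.4 applies to it.

Write the level of $\kappa$ as $n+l$ and that of $\tilde\kappa$ as $\tilde n+l$. Then $\tilde n\equiv n\pmod J$. Let $(Y',S')$ be the coordinates of $q'$ at level $n$, and let $(Y,S)$ be those of $q$ at level $\tilde n$. Since $q'\in U_\kappa$ and $q\in P_{\tilde\kappa}$,
$$\frac1{4\lambda}<\lambda^lS'<1,\qquad\frac1{960\lambda}<\lambda^lS<200.\tag{11}$$
We draw three consequences.

- By (5), applied to $S'$, we have $2\eta/K<S<\lambda^2$. So $S\notin W_3$, and near $q$ only the term of level $\tilde n$ contributes to (4). Below, $E$, $\mathcal C$ and $D$ refer to type $i$ and level $\tilde n$.
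- If $S\in W_1$, then $l=r$. If $S\in W_2$, then $l=r+2$.
- If $\theta<0$, then $1/(20\lambda)\le S'\le1/(5\lambda)$ by Lemma 5.4(b). Hence $l=1$ and $\lambda^{-3}<S<200$.

*Step 3: the case $\lambda^{-3}<S\le200$.* Let $(\bar\alpha,\bar\theta)$ be the components of $\bar\xi$ in the variables $(y^i,s)$. By (7), $|\bar\alpha-\alpha|_\infty\le1/8$ and $\bar\theta\ge\theta+\theta_0$. Take $\Gamma$ from Lemma 5.5. We claim that
$$(\tilde\alpha,\tilde\theta)\in\Gamma\ \text{ and }\ |\tilde\alpha-\bar\alpha|_\infty\le c_0\quad\Longrightarrow\quad\tilde\theta\le\theta+bc_0.\tag{12}$$

Suppose first that $\theta\ge0$. If $|\tilde\alpha|_\infty\le9/2$, then $\tilde\theta\le0\le\theta$. Otherwise $|\alpha|_\infty\ge17/4$, and $\tilde\theta\le b\le\theta$ by Lemma 5.4(a).

Suppose now that $\theta<0$. Then $l=1$, so $\varphi_\kappa$ does not depend on $y^i$, and $\bar\alpha=\alpha$. This is the reason for alternating $y^0$ and $y^1$. By Lemma 5.4(b) we have $|\tilde\alpha|_\infty\le5/2$, and
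$$\tilde\theta\le-b|\tilde\alpha|_\infty\le-b|\alpha|_\infty+bc_0\le\theta+bc_0.$$
This proves (12).

Since $\theta+bc_0\le\bar\theta-c_0$, the point $(\bar\alpha,\bar\theta)$ is at $\ell^\infty$-distance at least $c_0$ from the closed convex set $\Gamma-(\{0\}\times\mathbb R_+)$. By separation, there is a unit vector $d$ in the variables $(y^i,s)$ with
$$\langle\zeta-(\bar\alpha,\bar\theta),d\rangle\ge c_0\qquad\text{for all }\zeta\in\Gamma-(\{0\}\times\mathbb R_+).$$
This forces $\dot s\le0$, and Lemma 5.5 gives (10).

*Step 4: the remaining values of $S$.* Here $\theta\ge0$. Therefore $d=(0,-1)$ satisfies (10) whenever
$$(F_i^\sigma)'(q;(0,-1))=0.\tag{13}$$
Equality (13) holds if $S>200$. It also holds if $S\le\lambda^{-3}$ and $S\notin W_1\cup W_2$, because $T$ does not depend on $S$ for $S\le\lambda^{-3}$, and $E$ varies with $S$ there only on $W_1\cup W_2\cup W_3$.

Let $S\in W_1\cup W_2$. Then $l\in\{r,r+2\}$ is even, so $\kappa$ and $\tilde\kappa$ use the variable $y^i$. Let $a_\kappa$ and $a_{\tilde\kappa}$ be their centres, and put
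$$\tilde a=a+\lambda^{-l}(a_{\tilde\kappa}-a_\kappa).$$
As $\pi(\kappa)=\pi(\tilde\kappa)$, we have $\tilde a\in a+N\mathbb Z^2$. Thus $\tilde\kappa_0=(\tilde n,\tilde a)$ is a cell, and
$$\mathcal C\cup D\subset\tilde a+N\mathbb Z^2,\qquad|(Y-\tilde a)-(Y'-a)|\le(40b+2)\lambda^{-l}<\omega.\tag{14}$$
Put $\rho'=|Y'-a|$.

*Case 1: $\rho'>0$.* By (11) we have $S'<1/b$, so Lemma 5.4(c) applies. We claim that near $q$ the function $F_i^\sigma$ is Lipschitzian in $y^i$ with constant $|\alpha|_\infty-1$.

If $\rho'>25b$, then $|\alpha|_\infty=6$ and the claim is Lemma 5.2(a). Let $\rho'\le25b$. By (14), only a tent at $\tilde a$ can be active, and $\rho=|Y-\tilde a|<26b$. For such $\rho$,
$$T(\rho,S)=\min\{3\rho,\ \rho+1-B\lambda^{-3}\}.$$
This function has slope at most 3, which suffices when $\rho'\le1$. If $\rho'>1$, then $\rho>1/2$ and its slope is 1, which again suffices. Since $\sigma e+E$ is $7/12$-Lipschitzian in $Y$, the claim follows.

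Choose a unit direction $d$ in the variable $y^i$ with $\langle\alpha,d\rangle=-|\alpha|_\infty$. By the claim and (7), the left side of (10) is at least $7/8$.

*Case 2: $\rho'=0$.* Since $q'\in U_\kappa$, we have $|a_\kappa-\lambda^la|<2$. So $\kappa$ follows $\kappa_0$ with step $l$. As $a_{\tilde\kappa}-\lambda^l\tilde a=a_\kappa-\lambda^la$, the cell $\tilde\kappa$ follows $\tilde\kappa_0$ with the same step. Also $\ell(\kappa)=\ell(\tilde\kappa)$, and $|Y-\tilde a|<\omega$ by (14). We shall deduce (13) from the labelling rule (3).

Suppose that $S\in W_1$, so $l=r$. Then (3) gives $\pi(\tilde\kappa_0)=\pi(\kappa_0)$, that is, $\tilde a\in\mathcal C\cup D$.

- If $\tilde a\in\mathcal C$, then near $(Y,S)$ the tent at $\tilde a$ is at most $4\omega<\eta\le E$. So $f^\sigma_{i,\tilde n}$ equals this tent, which does not depend on $S$.
- If $\tilde a\in D$, then $h_2-d(\cdot,D)/12>M$ near $(Y,S)$. So $E$ is constant there.

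In both situations (13) holds.

Suppose finally that $S\in W_2$, so $l=r+2$. Then (3) gives $\ell(\tilde\kappa_0)=\ell(\kappa_0)$, and hence $\tilde a\notin D$. By (14), $d(Y,D)\ge N-\omega>24M$. So $E=\eta$ near $(Y,S)$, and (13) holds again.

This establishes (10) in every case and completes the proof. □

## References

[1] J.M. Borwein, Epi-Lipschitz-like sets in Banach space: theorems and examples, Nonlinear Anal. 11 (1987) 1207–1217.

[2] J.M. Borwein, Y. Lucet, B.S. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[3] J.M. Borwein, H.M. Strojwas, Tangential approximations, Nonlinear Anal. 9 (1985) 1347–1366.

[4] B. Cornet, M.-O. Czarnecki, Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$, C. R. Acad. Sci. Paris Sér. I Math. 325 (1997) 475–480.

[5] M.G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton–Jacobi equations, Trans. Amer. Math. Soc. 277 (1983) 1–42.

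[6] M. Csörnyei, Can one squash a space into the plane without squashing?, Geom. Funct. Anal. 11 (2001) 933–952.

[7] M.-O. Czarnecki, A.N. Gudovich, Representations of epi-Lipschitzian sets, arXiv:0903.0711.

[8] M.-O. Czarnecki, L. Thibault, Sublevel representations of epi-Lipschitz sets and other properties, Math. Program. 168 (2018) 555–569.

[9] A.D. Ioffe, Approximate subdifferentials and applications I: the finite dimensional theory, Trans. Amer. Math. Soc. 281 (1984) 389–416.

[10] A.D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, Mathematika 36 (1989) 1–38.

[11] A.D. Ioffe, Codirectional compactness, metric regularity and subdifferential calculus, in: Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., Providence, 2000, pp. 123–163.

[12] A. Jourani, On a class of compactly epi-Lipschitzian sets, Nonlinear Anal. 54 (2003) 471–483.

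[13] A. Jourani, M. Sène, Geometric characterizations of the strict Hadamard differentiability of sets, arXiv:2111.13870.

[14] R.T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Anal. 3 (1979) 145–154.

[15] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
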